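# The Last Iterate of SGD on Weakly-Quasi-Convex Objectives with Lipschitz Hessian Has Optimal Rate $T^{-2/5}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the last-iterate rate of mini-batch SGD, and of its continuous-time model, on weakly-quasi-convex objectives. The hypotheses are those of Orvieto and Lucchi: smooth summands with bounded third derivatives, and bounded gradient covariance. Their analysis and its later refinement give an exponent of at most $1/3$. With a new Lyapunov function we prove the rate $\mathcal O(T^{-2/5})$ after $T$ gradient evaluations, with no logarithmic factor. We prove a matching lower bound for every deterministic schedule of bounded learning rates and arbitrary batch sizes, using three-dimensional star-convex problems with additive noise. For star-convex objectives and large $T$, the two bounds agree up to an absolute constant.

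## 1 Introduction

We study the minimization of a smooth non-convex finite sum $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$ by mini-batch stochastic gradient descent (SGD). The objective is weakly-quasi-convex, or quasar-convex. This class contains the convex and star-convex functions and arises in learning linear dynamical systems [3]. After $T$ gradient evaluations, a *randomly chosen* iterate has expected error $\mathcal O(T^{-1/2})$ [3, 4, 5]. In practice one returns the *last* iterate. Under convexity it attains the same rate [7], but the proofs compare iterates with one another, whereas weak quasi-convexity only compares a point with the minimizer.

Orvieto and Lucchi [1] analyzed SGD through a stochastic differential equation. Their Theorem 2 bounds the last iterate under weak quasi-convexity and gives the exponent $1/3$, up to a logarithm, for the best polynomial schedule. Fontaine, De Bortoli and Durmus [2] improved the rates for more slowly decaying schedules, but their best exponent is still $1/3$. To our knowledge, no better exponent has been published for the last iterate of plain SGD on this class.

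We improve Theorem 2 of [1] under its own hypotheses and show that the new exponent is optimal. We proceed as follows.

1. Sec. 2 recalls the algorithm, its continuous-time model and the hypotheses.
2. Sec. 3.1 gives a non-asymptotic last-iterate bound for the model, valid for every schedule. It raises the best exponent from $1/3$ to $2/5$.
3. Sec. 3.2 gives the same bound for SGD, without Gaussian noise.
4. Sec. 4 shows that no deterministic schedule with bounded learning rates, monotone or not, beats $T^{-2/5}$.

The gain comes from the bound on third derivatives, which [1] assumes but uses only for existence and uniqueness.

## 2 Discrete and continuous models

**The algorithm.** SGD iterates $x_{k+1}=x_k-\eta_k\mathcal G_k$, where $\mathcal G_k$ averages $b_k$ gradients $\nabla f_i(x_k)$ with independent uniform indices. The learning rates $\eta_k>0$ and batch sizes $b_k$ are deterministic. Write $\mathbb E_k$ for expectation given $x_0,\dots,x_k$, and let

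$$\Sigma(x)=\frac1N\sum_{i=1}^N(\nabla f_i(x)-\nabla f(x))(\nabla f_i(x)-\nabla f(x))^\top .$$

Then

$$x_{k+1}=x_k-\eta_k\nabla f(x_k)+\zeta_k,\qquad \mathbb E_k\zeta_k=0,\qquad \mathbb E_k[\zeta_k\zeta_k^\top]=\frac{\eta_k^2}{b_k}\Sigma(x_k).\tag{1}$$

**The model.** The perturbed gradient flow of [1] is

$$dX(t)=-\psi(t)\nabla f(X(t))\,dt+\psi(t)\sqrt{h/b(t)}\;\Sigma(X(t))^{1/2}\,dB(t),\qquad X(0)=x_0.\tag{MB-PGF}$$

Here $h>0$, $B$ is a Brownian motion, and $\psi:\mathbb R_+\to(0,1]$ and $b:\mathbb R_+\to[1,\infty)$ are $\mathcal C^1$. We do not require $\psi$ to be monotone. Running up to time $t$ corresponds to $h^{-1}\int_0^tb(s)\,ds$ gradient evaluations.

**Hypotheses.**

- **(H)** Every $f_i$ is $L$-smooth and $\mathcal C^3$, and its third derivative is bounded.
- **(Hσ)** $\sigma_*^2:=\sup_x\|\Sigma(x)\|<\infty$, in spectral norm.
- **(H$_{\rm WQC}$)** For a global minimizer $x^\star$ and some $\tau\in(0,1]$, we have $\langle\nabla f(x),x-x^\star\rangle\ge\tau(f(x)-f^\star)$ for all $x$, where $f^\star=f(x^\star)$.

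The case $\tau=1$ is star-convexity. We fix positive numbers $\rho,\sigma,D$ such that $\nabla^2f$ is $\rho$-Lipschitz, $\operatorname{Tr}\Sigma\le\sigma^2$ everywhere, and $\|x_0-x^\star\|\le D$. One may take $\sigma^2=d\sigma_*^2$.

**Existence and approximation.** By (Hσ), $\|\nabla f_i-\nabla f\|^2\le N\sigma_*^2$. With (H), this shows that $\Sigma$ has bounded second derivatives. The square root of such a positive semidefinite field is Lipschitz [14, Thm. 5.2.3]. So the coefficients of MB-PGF are Lipschitz in space and $\mathcal C^1$ in time. Such an equation has a unique strong solution, and its Euler–Maruyama scheme converges to it in $L^2$ at each fixed time when the initial points converge [15, Thm. 10.2.2].

The scheme with mesh $\Delta=t/n$ is (1), with conditionally Gaussian $\zeta_k$ and

$$\eta_k=\Delta\,\psi(k\Delta),\qquad b_k=\Delta\, b(k\Delta)/h.\tag{2}$$

Since $f$ is $L$-smooth, $\mathbb Ef(x_n)\to\mathbb Ef(X(t))$ as $n\to\infty$. We therefore prove our estimates for (1) with real $b_k>0$, and each proof covers both settings.

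## 3 Last-iterate rates in continuous and discrete time

### 3.1 Continuous-time analysis

Let $\varphi(t)=\int_0^t\psi(s)\,ds$, and call $\theta(t)=h\sigma^2\psi(t)/b(t)$ the *temperature*. With $\sigma^2=d\sigma_*^2$, the last-iterate bound (W2) of [1, Thm. 2] reads

$$\mathbb Ef(X(t))-f^\star\le\frac{D^2+\int_0^t\psi\theta\,ds}{2\tau\varphi(t)}+\frac12\int_0^t\frac{\varphi(s)}{\varphi(t)}\,\psi(s)\,L\theta(s)\,ds .$$

The last term allows the noise to raise the objective at rate $L\theta$. We reduce this rate to $\rho^{2/3}\theta^{4/3}$.

**Theorem 1.** *Assume (H), (Hσ), (H$_{\rm WQC}$). For all $0\le t_0<t$, the solution of MB-PGF satisfies*

$$\mathbb Ef(X(t))-f^\star\le\frac{2\big(D^2+\int_0^t\psi\theta\,ds\big)}{\tau\,(\varphi(t)-\varphi(t_0))}+\int_{t_0}^t\psi(s)\left[\frac{4\,\theta(s)}{2/L+\varphi(t)-\varphi(s)}+220\,\rho^{2/3}\theta(s)^{4/3}\right]ds .$$

*Proof.* For $y\in\mathbb R^d$, let $q_y(u)=\langle\nabla f(y),u\rangle+\frac12\langle u,\nabla^2f(y)u\rangle$. Let $P_y$ be the orthogonal projector onto the span of the negative eigenspaces of $\nabla^2f(y)$. The Lyapunov function is $V_\lambda(x)=\inf_y\Phi_\lambda(x;y)$, where

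$$\Phi_\lambda(x;y)=f(y)+q_y\big(P_y(x-y)\big)+\frac\lambda2\|x-y\|^2+32\rho\|x-y\|^3\tag{3}$$

and $\lambda$ increases to $2L$ at the final time. The full argument is in App. A. ∎

**Asymptotic rates.** For polynomial schedules we obtain the following, proved in App. B.

**Corollary 1.** *In Theorem 1, let $b$ be constant and $\psi(t)=(1+t)^{-a}$. Then $\mathbb Ef(X(t))-f^\star=\mathcal O(t^{-\beta})$, where*

$$\beta=\tfrac{5a}3-\tfrac12\quad\text{for }\tfrac3{10}<a<\tfrac12,\qquad\qquad\beta=\min\{\tfrac{2a}3,\,1-a\}\quad\text{for }\tfrac12<a<1 .$$

*In particular, $a=3/5$ gives $\mathcal O(t^{-2/5})$ without knowledge of the horizon.*

| $a$ | Orvieto–Lucchi [1] | Fontaine et al. [2, Sec. 5] | This paper |
|---|---|---|---|
| $(1/2,\,3/5]$ | $2a-1$ | $a/2$ | $2a/3$ |
| $(3/5,\,2/3)$ | $2a-1$ | $a/2$ | $1-a$ |
| $(2/3,\,1)$ | $1-a$ | $1-a$ | $1-a$ |
| supremum over $a$ | $1/3$ | $1/3$ | $\mathbf{2/5}$ |

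*Table 1: Last-iterate exponents $\beta$. Every entry in the last column is sharp, by Theorem 3.*

### 3.2 Discrete-time analysis

Let $\varphi_k=\sum_{j<k}\eta_j$ and $\theta_k=\eta_k\sigma^2/b_k$. Let $\mu_k$ be a deterministic bound on $\mathbb E_k\|\mathcal G_k-\nabla f(x_k)\|^3$. This adds no hypothesis, because $\mu_k=\sqrt N\sigma_*\sigma^2/b_k$ is always admissible.

**Theorem 2.** *Assume (H), (Hσ), (H$_{\rm WQC}$), and $\eta_k\le\tau/(2L)$ for all $k$. For all $0\le m<n$, SGD satisfies*

$$\mathbb Ef(x_n)-f^\star\le\frac{2\big(D^2+\sum_{k<n}\eta_k\theta_k\big)}{\tau\,(\varphi_n-\varphi_m)}+\sum_{k=m}^{n-1}\eta_k\left[\frac{4\,\theta_k}{2/L+\varphi_n-\varphi_{k+1}}+220\,\rho^{2/3}\theta_k^{4/3}+880\,\rho\,\eta_k^2\mu_k\right].$$

*Proof.* The Lyapunov function is again $V_\lambda$; see App. A. ∎

**Corollary 2.** *Assume (H), (Hσ), (H$_{\rm WQC}$).*

1. *With constant batch size and $\eta_k=h(k+1)^{-a}$, where $h\le\tau/(2L)$, SGD has the exponents of Corollary 1.*
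2. *With $b_k=1$ and $\eta_k=h=\big(D^6/(\tau^3\rho^2\sigma^8T^6)\big)^{1/10}$, as $T\to\infty$,*
$$\mathbb Ef(x_T)-f^\star\le\frac{222}{\tau^{7/10}}\left(\frac{\rho\,\sigma^4D^7}{T^2}\right)^{1/5}+\mathcal O\big(T^{-3/5}\log T\big).$$
*The same bound holds for MB-PGF with $\psi=b=1$ at time $t=hT$.*

The leading term does not involve $d$, $N$ or $L$.

**Previous literature.** The bounds of [2], and the discrete bounds of [1], do not need third derivatives. The first term in our brackets is the one familiar from convex last-iterate analysis [6, 7]. The function (3) combines several earlier ideas:

- Davis and Drusvyatskiy [9] use the Moreau envelope as a Lyapunov function for weakly convex problems.
- Grimmer and Shen [8] interpret a convex last-iterate proof through Moreau envelopes that approach $f$ at the final step.
- The cubic penalty is that of Nesterov and Polyak [10].
- Fang, Lin and Zhang [11] split a local quadratic model into convex and concave parts, and renew it when SGD leaves a ball. Their result concerns stationarity of an averaged point, and it already contains the scaling $\|\nabla f\|\approx\eta^{2/3}$ behind the power $\theta^{4/3}$.

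Keeping the concave part of the model inside the envelope gives a one-step inequality for arbitrarily small $\lambda>0$, however negative the curvature is.

## 4 Optimality through a ratchet effect

Call a problem *admissible* if it has the following form:

- $d=3$, $N=2$, and $f_{1,2}(x)=f(x)\pm\sigma\langle e_3,x\rangle$;
- $f$ is $\mathcal C^\infty$, star-convex and $L$-smooth, with $\rho$-Lipschitz Hessian;
- $\|x_0-x^\star\|\le D$.

Admissible problems satisfy (H), (Hσ) and (H$_{\rm WQC}$) with $\tau=1$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for all $L,\rho,\sigma,D,\bar h>0$.*

1. *Let $T\ge T_0(L,\rho,\sigma,D,\bar h)$. For every deterministic schedule $(\eta_k,b_k)_{k<n}$ with $\eta_k\le\bar h$ and $\sum_{k<n}b_k\le T$, there is an admissible problem on which*
$$\mathbb Ef(x_n)-f^\star\ge c\left(\frac{\rho\,\sigma^4D^7}{T^2}\right)^{1/5}.$$
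*The same holds for MB-PGF at time $t$ whenever $h\le\bar h$ and $h^{-1}\int_0^tb(s)\,ds\le T$.*
2. *For the polynomial schedules of Corollaries 1 and 2 with $\frac12<a<1$, let $\beta=\min\{\frac{2a}3,1-a\}$. The worst error over admissible problems is $\Omega(t^{-\beta})$ for MB-PGF and $\Omega(n^{-\beta})$ for SGD.*

*Proof.* We construct a staircase that the noise forces the iterate to climb; see App. C. ∎

**The mechanism.** Informally, one coordinate is noisy and its sign tilts the stairs of a second, noiseless coordinate. A positive sign makes the even stairs slope forward, and a negative sign does so for the odd stairs. The landings never slope backward, so sign changes move the iterate up and nothing moves it down past a landing.

A Lipschitz Hessian permits stairs of width $\ell$ and height $\ell^3$. At temperature $\theta\approx\ell^3$, one stair is climbed in time $1/\ell$. The objective thus grows at rate $\ell^4\approx\theta^{4/3}$, as Theorem 1 allows. A third coordinate makes the function star-convex, and a start near an unstable equilibrium delays the climb until the end of the run.

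**Previous literature.** Obtaining directed motion from two temperatures is the idea of Feynman's ratchet and pawl; see the survey [12]. Damian, Ma and Lee [13] give a numerical example in which mini-batch noise makes SGD cycle. Our construction makes the motion go uphill on a star-convex function, for an arbitrary schedule.

## 5 Conclusion

Under the hypotheses of [1], the optimal last-iterate rate of SGD and of MB-PGF on weakly-quasi-convex objectives is $\Theta(T^{-2/5})$. It lies strictly between the earlier guarantee $T^{-1/3}$ and the rate $T^{-1/2}$ of a random iterate. The lower bound is a worst-case statement: the hard problem depends on the horizon and the schedule. We have not determined the sharp dependence on $\tau$, and we do not treat random, adaptive or unbounded learning rates.

# Appendix

Throughout, $x^\star=0$ and $f^\star=0$. Smoothness then gives $\|\nabla f\|^2\le2Lf$. Auxiliary notation is local to each section.

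## A Proofs of the convergence bounds

### A.1 Supporting lemmas

Put $M=96\rho$, so that the cubic term in (3) is $\frac M3\|x-y\|^3$. We call $y$ the *anchor*. Given $x$ and $y$, write

$$g=\nabla f(x),\quad u=x-y,\quad r=\|u\|,\quad q=q_y,\quad P=P_y,\quad Q=I-P.$$

Since $P$ commutes with $\nabla^2f(y)$, we have $q(u)=q(Pu)+q(Qu)$. The first summand is concave in $u$, with gradient $P\nabla q(u)$. The second is convex, with gradient $Q\nabla q(u)$. Taylor's theorem gives

$$|f(x)-f(y)-q(u)|\le\tfrac\rho6r^3,\qquad\|g-\nabla q(u)\|\le\tfrac\rho2r^2.\tag{4}$$

**Lemma 1.** *For all $\lambda>0$ and all $x,y$,*

$$f(x)-\Phi_\lambda(x;y)\le\langle Qg,u\rangle-\tfrac\lambda2r^2-\tfrac{M-2\rho}3r^3.\tag{5}$$

*Consequently $f-\|\nabla f\|^2/(2\lambda)\le V_\lambda\le f$, and $V_{2L}\ge f/2$.*

*Proof.* Convexity and $q(0)=0$ give $q(Qu)\le\langle Q\nabla q(u),u\rangle\le\langle Qg,u\rangle+\frac\rho2r^3$. With the first bound in (4), this proves (5). The right side of (5) is at most $\|g\|^2/(2\lambda)$, and $\Phi_\lambda(x;x)=f(x)$. The last claim follows from $\|g\|^2\le2Lf(x)$. ∎

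As an infimum of continuous functions, $V_\lambda$ is measurable. By Lemma 1 it grows at most quadratically, so the expectations below exist.

**Lemma 2.** *Let $0<\eta\le1/(2L)$, $0<\lambda'\le2L$ and $1/\lambda=1/\lambda'+\eta/4$. Let $\zeta$ be a centered random vector with finite third moment, and set $\theta=\mathbb E\|\zeta\|^2/\eta$. For every $x$,*

$$\mathbb EV_{\lambda'}\big(x-\eta\nabla f(x)+\zeta\big)\le V_\lambda(x)+\tfrac{\lambda'}2\eta\theta+110\,\rho^{2/3}\eta\,\theta^{4/3}+440\,\rho\,\mathbb E\|\zeta\|^3 .$$

*Proof.* Fix an anchor $y$. Write $\Phi=\Phi_{\lambda'}$, $x^+=x-\eta g$ and $r_+=\|x^+-y\|$.

*Effect of the noise.* The Hessian of $\frac13\|\cdot\|^3$ at $z$ has norm $2\|z\|$. Apply Taylor's formula to the cubic term and Jensen's inequality to the concave term. For every anchor $y'$ this gives

$$\mathbb E\Phi(x^++\zeta;y')\le\Phi(x^+;y')+M\|x^+-y'\|\eta\theta+e_0,\qquad e_0=\tfrac{\lambda'}2\eta\theta+32\rho\,\mathbb E\|\zeta\|^3 .$$

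We may keep the anchor ($y'=y$) or move it ($y'=x^+$). Hence

$$\mathbb EV_{\lambda'}(x^++\zeta)\le\Phi(x;y)+e_0+\min\{\Delta_1,\Delta_2\},$$

where

$$\Delta_1=\Phi(x^+;y)-\Phi(x;y)+Mr_+\eta\theta,\qquad\Delta_2=f(x^+)-\Phi(x;y).$$

We will show that

$$\min\{\Delta_1,\Delta_2\}\le-\tfrac{\lambda'-\lambda}2r^2+110\rho^{2/3}\eta\theta^{4/3}+408\rho(\eta\theta)^{3/2}.\tag{6}$$

Since $\Phi(x;y)-\frac{\lambda'-\lambda}2r^2=\Phi_\lambda(x;y)$ and $(\eta\theta)^{3/2}\le\mathbb E\|\zeta\|^3$, the lemma then follows by taking the infimum over $y$.

Smoothness gives $f(x^+)\le f(x)-\frac34\eta\|g\|^2$. So, by (5),

$$\Delta_2\le\langle Qg,u\rangle-\tfrac34\eta\|g\|^2-\tfrac{\lambda'}2r^2-\tfrac{M-2\rho}3r^3.\tag{7}$$

*Case $\eta Mr\ge3/2$.* Here $\|g\|r-\frac34\eta\|g\|^2\le r^2/(3\eta)\le\frac29Mr^3\le\frac{M-2\rho}3r^3$. Thus $\Delta_2\le-\frac{\lambda'}2r^2$, and (6) holds.

*Case $\eta Mr<3/2$.* Define

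$$\bar r=\frac23\cdot\frac{r^2+rr_++r_+^2}{r+r_+},\qquad\kappa=\lambda'+M\bar r,$$

with $\bar r=0$ if $r=r_+=0$. Then $\frac13(r_+^3-r^3)=\frac{\bar r}2(r_+^2-r^2)$. As a function of $r_+$, the quantity $\bar r$ has slope in $[0,\frac23]$ and equals $r$ at $r_+=r$. Since $r_+\le r+\eta\|g\|$,

$$\tfrac23\max\{r,r_+\}\le\bar r\le r+\tfrac23\eta\|g\|.\tag{8}$$

From $x$ to $x^+$, the two radial terms of $\Phi$ change by exactly

$$\tfrac\kappa2(r_+^2-r^2)=\eta\kappa\big(-\langle g,u\rangle+\tfrac\eta2\|g\|^2\big).$$

By (4), the concave term changes by at most

$$-\eta\langle P\nabla q(u),g\rangle\le-\eta\|Pg\|^2+\tfrac12\eta\rho r^2\|Pg\|.$$

Combine these with (7), and use $\langle Qg,u\rangle-\langle g,u\rangle\le\|Pg\|r$:

$$\frac{\Delta_1}{\eta\kappa}+\Delta_2\le-\frac{\|Pg\|^2}\kappa+\|Pg\|\Big(r+\frac{\rho r^2}{2\kappa}\Big)-\frac\eta4\|g\|^2-\frac{\lambda'}2r^2-\frac{M-2\rho}3r^3+\frac{Mr_+\theta}\kappa .$$

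The first two terms on the right sum to at most $\frac\kappa4\big(r+\frac{\rho r^2}{2\kappa}\big)^2\le\frac\kappa4r^2+\frac\rho3r^3$, because $\kappa\ge\rho r$. By (8), Young's inequality and $\eta Mr<3/2$,

$$\frac\kappa4r^2\le\frac{\lambda'}4r^2+\frac M4r^3+\frac\eta6\|g\|Mr^2\le\frac{\lambda'}4r^2+\frac M4r^3+\frac\eta6\|g\|^2+\frac M{16}r^3 .$$

With $M=96\rho$, the coefficients of $r^3$ sum to $-\rho$. Therefore

$$\frac{\Delta_1}{\eta\kappa}+\Delta_2\le-\frac{\lambda'}4r^2+\frac{Mr_+\theta}\kappa-\Gamma,\qquad\Gamma=\rho r^3+\frac\eta{12}\|g\|^2 .$$

Let $\pi=\eta\kappa/(1+\eta\kappa)$. Since $\eta\lambda'\le1$, we have $\eta\lambda'/2\le\pi\le\eta\kappa$. Hence

$$\min\{\Delta_1,\Delta_2\}\le(1-\pi)\Delta_1+\pi\Delta_2=\pi\Big(\frac{\Delta_1}{\eta\kappa}+\Delta_2\Big)\le-\frac{\eta\lambda'^2}8r^2+\pi\Big(\frac{Mr_+\theta}\kappa-\Gamma\Big).$$

The first term is at most $-\frac{\lambda'-\lambda}2r^2$, because $\lambda'-\lambda=\eta\lambda\lambda'/4\le\eta\lambda'^2/4$.

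If $\Gamma\ge\frac32\theta$, the second term is non-positive by (8). Otherwise $r_+\le r+\eta\|g\|\le(3\theta/(2\rho))^{1/3}+\sqrt{18\eta\theta}$, and the second term is at most

$$\eta Mr_+\theta\le110\rho^{2/3}\eta\theta^{4/3}+408\rho(\eta\theta)^{3/2}.$$

This proves (6). ∎

### A.2 Proof of Theorem 2

Consider (1), with real $b_k>0$ and $\mathbb E_k\|\zeta_k\|^3\le\eta_k^3\mu_k$. We first find an iterate with small expected error, by the standard argument also used in [1]. By (H$_{\rm WQC}$) and $\eta_k\le\tau/(2L)$,

$$\mathbb E_k\|x_{k+1}\|^2\le\|x_k\|^2-2\tau\eta_kf(x_k)+2L\eta_k^2f(x_k)+\eta_k\theta_k\le\|x_k\|^2-\tau\eta_kf(x_k)+\eta_k\theta_k .$$

Sum over $k<n$ and use $f\ge0$. Some deterministic $j\in\{m,\dots,n-1\}$ then satisfies

$$\mathbb Ef(x_j)\le\frac{D^2+\sum_{k<n}\eta_k\theta_k}{\tau(\varphi_n-\varphi_m)}.\tag{9}$$

Set $\lambda_k=4/(2/L+\varphi_n-\varphi_k)$. Then $\lambda_n=2L$ and $1/\lambda_k=1/\lambda_{k+1}+\eta_k/4$. Apply Lemma 2 conditionally at steps $j,\dots,n-1$, using $\mathbb E_k\|\zeta_k\|^2\le\eta_k\theta_k$. With Lemma 1 at both ends,

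$$\tfrac12\mathbb Ef(x_n)\le\mathbb EV_{\lambda_n}(x_n)\le\mathbb Ef(x_j)+\sum_{k=j}^{n-1}\eta_k\Big[\tfrac12\lambda_{k+1}\theta_k+110\rho^{2/3}\theta_k^{4/3}+440\rho\eta_k^2\mu_k\Big].$$

Extend the sum down to $k=m$ and insert (9). ∎

### A.3 Proof of Theorem 1

Apply the bound just proved to the scheme (2), with $m=\lfloor t_0/\Delta\rfloor$. The condition on $\eta_k$ holds for small $\Delta$, and $\theta_k=\theta(k\Delta)$. The Gaussian increments satisfy $\mathbb E_k\|\zeta_k\|^3=\mathcal O(\Delta^{3/2})$ uniformly, so the third-moment terms sum to $\mathcal O(\Delta^{1/2})$. The other sums converge to the stated integrals, and $\mathbb Ef(x_n)\to\mathbb Ef(X(t))$. ∎

## B Asymptotic rates

*Proof of Corollary 1.* Take $t_0\ge t/2$ and let $W=\varphi(t)-\varphi(t_0)$. This can be any positive number up to a constant times $t^{1-a}$. On $[t_0,t]$ we have $\theta\asymp t^{-a}$, so Theorem 1 gives the bound

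$$\mathcal O\big(R/W+t^{-a}\log t+Wt^{-4a/3}\big),$$

where $R=1$ for $a>\frac12$ and $R=t^{1-2a}$ for $a<\frac12$. Choose $W\asymp\min\{\sqrt R\,t^{2a/3},\,t^{1-a}\}$. The first and third terms are then $\mathcal O(t^{-\beta})$. The second is smaller, since $\beta<a$. ∎

*Proof of Corollary 2.* Since $\eta_k\le1/L$, comparison with an integral gives

$$\sum_{k=m}^{n-1}\frac{\eta_k}{2/L+\varphi_n-\varphi_{k+1}}\le\log\big(1+L(\varphi_n-\varphi_m)\big).$$

Part 1 now follows as above, with $W=\varphi_n-\varphi_m$. The additional term is $\mathcal O(Wn^{-2a})$.

For part 2, take $m=0$; the step-size condition holds for large $T$. The choice of $h$ makes $D^2/(\tau hT)$ and $\rho^{2/3}\sigma^{8/3}h^{7/3}T$ both equal to $\tau^{-7/10}(\rho\sigma^4D^7/T^2)^{1/5}$. Their coefficients are $2$ and $220$. The remaining terms are $\mathcal O(h\log T+h^3T)$. For MB-PGF, use Theorem 1 with $t_0=0$. ∎

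## C Proof of the lower bound

### C.1 A normalized statement

Write points of $\mathbb R^3$ as $x=(p,u,y)$, and consider

$$x_{k+1}=x_k-\eta_k\nabla f(x_k)+\xi_ke_3 .\tag{10}$$

The $\xi_k$ are independent and symmetric, with $\mathbb E\xi_k^2=\eta_k^2\sigma^2/b_k$ and $\mathbb E\xi_k^4\le3(\mathbb E\xi_k^2)^2$. Symmetry and this fourth-moment inequality pass to linear combinations of the $\xi_k$. We allow real $b_k>0$ and assume $\eta_k\le\bar h$ and $\eta_k/b_k\le\bar h$. On admissible problems, this covers both SGD and the scheme (2).

**Proposition 1.** *There are absolute constants $c_0,c_*,C_0>0$ with the following property. Let $0<\ell\le\ell_0(L,\sigma,\bar h)$, and suppose that one of these conditions holds:*

- *(a) $\varphi_n\le\ell^{-2}$;*
- *(b) $\ell^{-2}\le\varphi_n\le\ell^{-3}$, and the $b_k$ with $\varphi_n-\varphi_k\le\ell^{-2}$ sum to at most $c_0\sigma^2\ell^{-5}$;*
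- *(c) $\varphi_n\ge\ell^{-3}$ and $\sum_{k<n}b_k\le c_0\sigma^2\ell^{-5}$.*

*Then there are a point $x_0$ with $\|x_0\|\le3$ and a function $f$ such that $\mathbb Ef(x_n)\ge c_*\ell^2$. The function is $\mathcal C^\infty$ and $L$-smooth, has $C_0$-Lipschitz Hessian, and is star-convex about its minimizer $0$, with $f(0)=0$. For fixed $\ell$, it belongs to a finite list that does not depend on the schedule.*

*Proof in case (a).* Take $f=\ell^2p^2/4$ and $x_0=(2,0,0)$. Then $p_n\ge2(1-\ell^2\varphi_n/2)\ge1$, so $f(x_n)\ge\ell^2/4$.

*Proof in case (c).* Take $x_0=0$ and $f=\gamma(\sqrt{1+y^2}-1)$, with $\gamma=\ell^{5/2}/(4\sqrt{c_0})$. Let $Z=\sum_k\xi_k$. By Cauchy–Schwarz,

$$\mathbb EZ^2\ge\sigma^2\varphi_n^2\Big/\sum_kb_k\ge16\gamma^2\varphi_n^2.$$

Hölder's inequality and the fourth-moment bound give $\mathbb E|Z|\ge(\mathbb EZ^2/3)^{1/2}\ge2\gamma\varphi_n$. Since $\|\nabla f\|\le\gamma$, we get $\mathbb E|y_n|\ge\gamma\varphi_n$. For small $\ell$ we have $\gamma\varphi_n\ge2$, and so $\mathbb Ef(x_n)\ge\gamma(\gamma\varphi_n-1)\ge\ell^2/(32c_0)$.

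Case (b) occupies the next three subsections. There, $C$ denotes absolute constants, and $\ell$ is always small enough in terms of $L,\sigma,\bar h$.

### C.2 The staircase

Fix a smooth non-decreasing $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,\frac14]$ and $S=1$ on $[\frac34,\infty)$. For an integer $K\ge1$, define

$$R(v)=\int_{-\infty}^vS(t+1)\big(1-S(t-K)\big)dt,\qquad G_0(v)=\sum_{j=0}^{K-1}S(v-j),$$

$$G_\pm(v)=-R(v)+2\sum_{j=0}^{K-1}\big(1\mp(-1)^j\big)S(v-j),$$

$$G(v,w)=G_0(v)+S(w)\big(G_+(v)-G_0(v)\big)+S(-w)\big(G_-(v)-G_0(v)\big).$$

For each $w$, $G$ is a convex combination of $G_0,G_+,G_-$. Each of these differs from $\bar v:=\min\{\max\{v,0\},K\}$ by at most an absolute constant. Moreover, $\partial_vG=0$ for $v\notin[-1,K+1]$, and $\partial_wG=0$ for $|w|\ge\frac34$. The definitions thus give the following properties, with a constant $C_1$ independent of $K$.

- **(G1)** $|G-\bar v|\le C_1$ and $|v\partial_vG|+|w\partial_wG|\le C_1(1+\bar v)$. All partial derivatives of orders one to three are bounded by $C_1$.
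- **(G2)** $G=0$ for $v\le-\frac34$. For $|w|\le\frac14$ we have $G\ge0$, $v\partial_vG\ge0$ and $\partial_wG=0$.
- **(G3)** $\partial_vG\le0$ if $v\le0$, or if $v\in[j,j+\frac14]$ for an integer $j$.
- **(G4)** $\partial_vG=-1$ if $v\in[j,j+1]$ and $(-1)^jw\ge\frac34$, for an integer $0\le j<K$.

We also fix three auxiliary functions.

- $U:\mathbb R\to[1,3]$ is smooth and non-increasing, with $U'=-1$ on $[-1,0]$ and $U'=0$ outside $(-2,1)$. Enlarge $C_1$ so that $|vU'(v)|\le C_1$.
- $\chi\ge0$ is smooth and compactly supported, with $\chi(p)=p^q$ on $[-4,4]$. Here $q\ge C_1+1$ is a fixed even integer.
- $H$ is given by $H(0)=H'(0)=0$ and $H''(p)=S(|p|-3)$. It is non-negative and vanishes on $[-3,3]$. The quantity $pH'-H=\int_0^{|p|}tH''(t)\,dt$ is non-negative, and is at least $\frac12$ for $|p|\ge4$.

Let $m=\lfloor c_1/\ell\rfloor$, where $c_1\le\frac14$ is a small absolute constant. For an integer $1\le J\le C\log(1/\ell)$, to be chosen in C.3, set

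$$K=\Big\lceil\frac m{32J^3}\Big\rceil,\qquad\vartheta=(J\ell)^3,\qquad v=\frac u{J\ell},\qquad w=\frac y{J^{3/2}\ell}.$$

Then $K\to\infty$ as $\ell\to0$, and

$$\ell^3m/32\le\vartheta K\le\ell^3m.\tag{11}$$

With $\widehat G(v,w)=G(v,w)+U(v)/m$, the objective is

$$f(p,u,y)=\vartheta\Big[\frac A2w^2+\chi(p)\,\widehat G(v,w)+AK\,H(p)\Big].\tag{12}$$

Here $A\ge\max\{3,\,4C_1\sup\chi\}$ is a large absolute constant. The constants are chosen in the order $A$, $c_1$, $c_0$.

**Smoothness.** Consider a derivative of $\vartheta\chi\widehat G$ of order at most three, with $i$ differentiations in $(u,y)$. If $i\ge1$, it is bounded by $C(J\ell)^{3-i}$, by (G1). If $i=0$, it is bounded by $C\vartheta K\le C\ell^2$, as are the second and third derivatives of the last term of (12). The first term equals $A\ell y^2/2$. Hence $\|\nabla^2f\|\le CJ\ell\le L$, and the third derivative is bounded by an absolute constant $C_0$.

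**Star-convexity.** We have

$$\frac{\langle\nabla f(x),x\rangle-f(x)}\vartheta=\frac A2w^2+AK(pH'-H)+\Psi,\qquad\Psi=(p\chi'-\chi)\widehat G+\chi\,(v\partial_v\widehat G+w\partial_w\widehat G).$$

If $|p|\ge4$, then $|\Psi|\le CK$ with $C$ independent of $A$. The second term dominates it once $A$ is large.

If $|p|\le4$, then $\Psi=p^q\big[(q-1)\widehat G+v\partial_v\widehat G+w\partial_w\widehat G\big]$. The contribution of $U$ to the bracket is non-negative. By (G2), so is that of $G$ when $|w|\le\frac14$. When $|w|>\frac14$, (G1) shows that $G$ contributes at least

$$(q-1)(\bar v-C_1)-C_1(1+\bar v)\ge-qC_1 .$$

The term $\frac A2w^2\ge A/32$ compensates for this once $A\ge32\cdot4^qqC_1$.

Thus $\langle\nabla f(x),x\rangle\ge f(x)$ everywhere, and $t\mapsto f(tx)/t$ is non-decreasing for $t>0$. Since $f(0)=0$ and $\nabla f(0)=0$, it follows that $f\ge0$. So $f$ is star-convex about its minimizer $0$.

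### C.3 Matching the stairs to the schedule

Let $\delta_k=\ell\eta_k$; for small $\ell$ we have $A\delta_k\le\frac12$. Working backward from $n$, choose indices $k_{-m}<\dots<k_m=n$ such that each block $I_i=\{k_{i-1},\dots,k_i-1\}$ satisfies

$$1\le\sum_{k\in I_i}\delta_k\le2 .$$

The learning rates in these $2m$ blocks sum to at most $4m/\ell\le\ell^{-2}$. So the blocks exist and lie in the window of condition (b). For every block,

$$e^{-4A}\le\prod_{k\in I_i}(1-A\delta_k)\le e^{-A}.\tag{13}$$

Define a linear process, which does not depend on $J$, by

$$z_0=0,\qquad z_{k+1}=(1-A\delta_k)z_k+\xi_k/\ell.$$

Let $s_i=\mathbb Ez_{k_i}^2$ and $s_*=64e^{8A}$.

**Lemma 3.** *If $c_0$ is small enough, there are $J\le C\log(1/\ell)$ and a set $\mathcal P\subset\{1,\dots,m-1\}$ of $K=\lceil m/(32J^3)\rceil$ indices of equal parity such that*

$$s_i\ge J^3s_*\quad\text{and}\quad s_{i\pm1}\le8s_i\qquad\text{for all }i\in\mathcal P.$$

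*Proof.* Let $T_i=\sum_{k\in I_i}b_k$. By (13) and Cauchy–Schwarz,

$$s_i\ge e^{-8A}\sigma^2\ell^{-2}\sum_{k\in I_i}\eta_k^2/b_k\ge e^{-8A}\sigma^2\ell^{-4}/T_i.$$

By (b), at least $m/2$ indices $i\in\{1,\dots,m\}$ have $T_i\le2c_0\sigma^2\ell^{-5}/m$. For these, $s_i\ge e^{-8A}c_1/(4c_0)\ge s_*$ if $c_0$ is small. Also, every $s_j$ is at most $\ell^{-2}\sigma^2\bar h\varphi_n\le\ell^{-6}$.

For each such $i$, let $j(i)$ maximize $8^{-|j-i|}s_j$ over $0\le j\le m$. Then $s_{j(i)}\ge8^{|j(i)-i|}s_*$, so $|j(i)-i|\le C\log(1/\ell)$. For at least $m/4$ of these $i$, we therefore have $1\le j(i)\le m-1$. Maximality then gives $s_{j(i)\pm1}\le8s_{j(i)}$.

Since $\sum_{J\ge1}J^{-3}<2$, there is $J\ge1$ such that $|j(i)-i|=J-1$ for at least $m/(8J^3)$ of these $i$. They yield at least $m/(16J^3)$ distinct values $j(i)$, each with $s_{j(i)}\ge8^{J-1}s_*\ge J^3s_*$. Keep $K$ of them with the more frequent parity. ∎

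We use this $J$ in (12). The next lemma shows that near each index of $\mathcal P$, the noise can hold either sign for a whole block.

**Lemma 4.** *Let $i\in\mathcal P$, and let $\omega\in\{-1,1\}$ depend only on $(\xi_k)_{k<k_{i-1}}$. For an absolute constant $c_2>0$,*

$$\mathbb P\big(\omega z_k\ge J^{3/2}\text{ for all }k\in I_{i+1}\big)\ge c_2.$$

*Proof.* Write $z_{k_i}=\alpha z_{k_{i-1}}+\Xi$, where $0<\alpha\le e^{-A}$ and $\Xi$ is a linear combination of the noise in $I_i$. Since $A\ge3$, we have $\alpha^2s_{i-1}\le s_i/32$. By Chebyshev's inequality, $|\alpha z_{k_{i-1}}|\le\sqrt{s_i}/4$ with probability at least $\frac12$.

Also $\mathbb E\Xi^2\ge s_i/2$, and the Paley–Zygmund inequality gives $\mathbb P(\Xi^2\ge\frac12\mathbb E\Xi^2)\ge\frac1{12}$. By symmetry and independence, $\omega\Xi\ge\sqrt{s_i}/2$ has probability at least $\frac1{24}$ given $(\xi_k)_{k<k_{i-1}}$. Hence

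$$\mathbb P\big(\omega z_{k_i}\ge\sqrt{s_i}/4\big)\ge\tfrac1{48}.$$

For $k_i\le k\le k_{i+1}$, write $z_k=\pi_k(z_{k_i}+M_k)$, where $\pi_k=\prod_{k_i\le l<k}(1-A\delta_l)\ge e^{-4A}$. The process $M$ is a martingale started at zero and independent of $(\xi_k)_{k<k_i}$. Its final variance $\mathcal V$ is at most $e^{8A}s_{i+1}\le8e^{8A}s_i$.

Condition on $(\xi_k)_{k<k_i}$. Let $r=\sqrt{s_i}/8$, and let $F$ be the event that $\omega M_k>-r$ throughout. Optional stopping at the first violation, followed by Cauchy–Schwarz, gives

$$r\le\mathbb E\big[(r+\omega M_{k_{i+1}})\mathbf 1_F\big]\le\sqrt{(r^2+\mathcal V)\,\mathbb P(F)}.$$

So $F$ has conditional probability at least $(1+512e^{8A})^{-1}$. When both events occur, $\omega z_k\ge e^{-4A}\sqrt{s_i}/8\ge J^{3/2}$ on $I_{i+1}$. ∎

### C.4 The iterate climbs

As long as $p_k\in[1,3]$, the recursion (10) for the objective (12) reads

$$\begin{aligned}
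p_{k+1}&=p_k-\eta_k\vartheta\,\chi'(p_k)\,\widehat G(v_k,w_k),\\
v_{k+1}&=v_k-J\delta_k\,\chi(p_k)\,\partial_v\widehat G(v_k,w_k),\\
w_{k+1}&=(1-A\delta_k)w_k-\delta_k\,\chi(p_k)\,\partial_wG(v_k,w_k)+J^{-3/2}\xi_k/\ell .
\end{aligned}$$

**Initial point.** Set $p_0=2$ and $w_0=0$. First run the $(p,v)$ recursion up to time $k_{-m}$ with $G$ deleted. It is deterministic, and $v_k$ is non-decreasing. The coordinate $p$ moves by at most $C\vartheta\varphi_n/m\le CJ^3/m\le\frac12$.

The value $v_{k_{-m}}$ is continuous in $v_0$. It equals $-2$ when $v_0=-2$, and is at least $-1$ when $v_0=-1$. Choose $v_0\in[-2,-1]$ with $v_{k_{-m}}=-1$. This trajectory stays in $\{v\le-1\}$, where $G$ vanishes by (G2). It is therefore the true trajectory of $(p,v)$ up to time $k_{-m}$. Clearly $\|x_0\|\le3$.

**The coordinate $p$.** We have $|\widehat G|\le CK$. By (11), after time $k_{-m}$ the coordinate $p$ moves by at most

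$$C\vartheta K\cdot4m/\ell\le4Cc_1^2\le\tfrac12$$

if $c_1$ is small. By induction, $p_k\in[1,3]$ and $\chi(p_k)\ge1$ for all $k\le n$, on every sample path.

**The coordinate $w$.** The difference $\varepsilon_k=w_k-J^{-3/2}z_k$ satisfies $\varepsilon_0=0$ and

$$|\varepsilon_{k+1}|\le(1-A\delta_k)|\varepsilon_k|+A\delta_k/4 .$$

Hence $|\varepsilon_k|\le\frac14$. For $\omega=\pm1$, it follows that

$$\omega z_k\ge J^{3/2}\quad\Longrightarrow\quad\omega w_k\ge\tfrac34.\tag{14}$$

**The coordinate $v$.** Each step changes $v$ by at most $CJ\ell\bar h\le\frac14$. By (G3) and $U'\le0$, a step from $[j,j+\frac14]$ does not decrease $v$. So for every integer $j$, once $v_k\ge j$, this remains true.

On $[-1,0]$, each step increases $v$ by at least $\delta_k/m$. The first $m$ blocks therefore bring $v$ from $-1$ to $v_{k_0}\ge0$. From time $k_0$ on, the level

$$\Lambda_k=\min\{\lfloor v_k\rfloor,K\}$$

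is non-negative and non-decreasing.

For $i\in\mathcal P$, let $j=\Lambda_{k_{i-1}}$, and let $E_i$ be the event of Lemma 4 with $\omega=(-1)^j$. Suppose that $E_i$ occurs and $j<K$. By (14) and (G4), every step of $I_{i+1}$ taken from $[j,j+1]$ increases $v$ by at least $\delta_k$. The $\delta_k$ in that block sum to at least $1$, so $\Lambda_{k_{i+1}}\ge j+1$.

The sets $I_i\cup I_{i+1}$, for $i\in\mathcal P$, are disjoint, and $|\mathcal P|=K$. Therefore $\Lambda_n\ge\sum_{i\in\mathcal P}\mathbf 1_{E_i}$, and $\mathbb E\Lambda_n\ge c_2K$.

**Final error.** We have $f\ge\max\{0,\vartheta\chi G\}$ and $\chi(p_n)\ge1$. So (G1) gives $f(x_n)\ge\vartheta(\Lambda_n-C_1)$. By (11), for small $\ell$,

$$\mathbb Ef(x_n)\ge\vartheta(c_2K-C_1)\ge\frac{c_2}{64}\ell^3m\ge\frac{c_1c_2}{128}\ell^2 .$$

For fixed $\ell$, the function (12) depends on the schedule only through $J$, which takes finitely many values. This completes the proof of Proposition 1. ∎

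### C.5 Proof of Theorem 3

**Rescaling.** Let $f(x)=\alpha\tilde f(x/r)$, with $r=D/3$ and $\alpha=\rho r^3/C_0$. Then $x_k/r$ follows (10) for $\tilde f$, with

$$\tilde\eta_k=\eta_k\alpha/r^2,\qquad\tilde\sigma=\sigma r/\alpha .$$

Apply Proposition 1 to the rescaled schedule, with $Lr^2/\alpha$ in place of $L$ and $\bar h\alpha/r^2$ in place of $\bar h$. It produces an admissible problem with error at least $c_*\alpha\ell^2$. It remains to choose $\ell$.

**Part 1.** Take $\ell=(c_0\tilde\sigma^2/(2T))^{1/5}$. Every schedule with $\sum_kb_k\le2T$ satisfies one of (a), (b), (c). Moreover, $\alpha\ell^2$ is an absolute constant times $(\rho\sigma^4D^7/T^2)^{1/5}$.

**Part 2.** If $a\ge\frac35$, use (a) with $\ell^{-2}=2\tilde\varphi_n\asymp n^{1-a}$.

If $\frac12<a<\frac35$, take $\ell^3=c_0\tilde\theta$, where $\tilde\theta\asymp n^{-a}$ is the final and smallest rescaled temperature. Since $\frac{2a}3<1-a<a$, we have $\ell^{-2}\le\tilde\varphi_n\le\ell^{-3}$ for large $n$. Since $b_k\le\tilde\eta_k\tilde\sigma^2/\tilde\theta$, the batch sizes in the window of (b) sum to at most $\tilde\sigma^2\ell^{-2}/\tilde\theta=c_0\tilde\sigma^2\ell^{-5}$. So (b) holds, and the error is $\Omega(n^{-2a/3})$.

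**Continuous time.** Choose $\ell$ as above from $T$, $\varphi(t)$ or $\theta(t)$, so that it does not depend on the mesh. For all sufficiently fine meshes, the scheme (2) satisfies the hypotheses of Proposition 1. The resulting functions belong to a finite list, and the initial points lie in a compact ball. Along a subsequence of meshes, the function is fixed and the initial points converge. The $L^2$ convergence stated in Sec. 2 then transfers the lower bound to MB-PGF. ∎
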